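# The Hidden Cost of Batch Normalization: Exponential Overfitting without Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch normalization (BN) is widely regarded as a regularizer. Than (2025) argues that it reduces the capacity of a deep network exponentially in the number of normalization layers, whether its means and variances are the true ones or are estimated from the training sample.

We prove lower bounds showing that estimated statistics can have the opposite effect. We take a ReLU network with random Gaussian weights, never train it, and compute only its BN statistics from $m$ samples. With true statistics, its generalization gap is $O(m^{-1/2})$ at every depth. With estimated statistics, in high dimension and at large polynomial width, *the loss at a typical test point explodes at the sharp depth* $\pi(\pi-1)\sqrt{m/(3\pi-4)}\approx2.89\sqrt m$. At infinite width, *the training points are the only inputs whose activations stay bounded*. Finally, *a bounded expected test loss can require exponentially many samples in the depth*, even for Gaussian data.

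## 1 Introduction

Batch normalization (Ioffe and Szegedy, 2015) is a standard part of deep neural networks (DNNs). It standardizes each neuron with a mean and a variance computed from training data. These numbers are then frozen and used on new inputs.

Than (2025) bounds the Lipschitz constant of a normalized DNN by the product of its weight norms and its inverse standard deviations. When the variances are large, the second product is exponentially small. This is interpreted as an exponential gain in capacity control and generalization. A footnote in Section 3.1 of that paper states that the main conclusions are essentially the same for true and estimated variances.

An upper bound does not tell us whether the actual test error improves. Nor does a large Lipschitz constant tell us that it deteriorates. We therefore remove all training and ask:

> *How much can a network overfit through its normalization statistics alone?*

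We answer this question for the architecture of Than (2025) with standard random weights. Our contributions are the following.

- *A sharp critical depth:* We determine the generalization gap at a typical test point. It follows a tangent curve until depth $K_*\approx2.89\sqrt m$. It then grows by a factor of about $\sqrt{\pi/(\pi-1)}\approx1.21$ per layer.

- *Exact memorization:* At infinite width, for a nearly equidistant sample, every input outside the sample has exponentially growing activations. This includes inputs arbitrarily close to a training point.

- *Exponential sample complexity:* At depth $K$ and width of order $K^5$, the expected test loss on Gaussian data exceeds $1.1^K$ even with $e^{cK}$ samples. For a distribution on the unit ball, it is at least $c\,1.21^K/m$. The training loss is at most $1/2$ throughout.

These results hold however large the input variances are. So large variances cannot yield a general guarantee for BN that is even subexponential in the depth.

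*Organization:* Section 2 reviews earlier work and fixes notation. Section 3 analyzes one layer, and Section 4 studies deep networks. Section 5 gives the sample complexity lower bounds, and Section 6 concludes. Proofs are in the appendices.

## 2 Related work and Notations

### 2.1 Further related work

*Lipschitz Aspect:* Yang et al. (2019) and Luther and Seung (2019) showed by mean-field calculations that gradients explode in random ReLU networks with BN. For large batches, the squared norm grows by $\pi/(\pi-1)$ per layer. Labatie (2019) studied the growth of sensitivity with population statistics. Soleymani et al. (2026) constructed weights of norm at most one for which BN has exponentially large Lipschitz constants, making Lipschitz-based generalization bounds vacuous. These works concern sensitivity. That alone does not produce a generalization gap, as Lemma 2 below shows.

*Representation Aspect:* Yang et al. (2019) also found the symmetric fixed point for the Gram matrix of a batch and computed its linear stability. We use these two facts and rederive them with error terms. Joudaki et al. (2023) studied finite-width deviations from mean-field predictions. Nachum et al. (2024) observed that, under recentering and ReLU, one member of a batch can separate from the others, and proved this in a simplified model. We follow a point that takes no part in the statistics.

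*Generalization Aspect:* The closest observation is due to Chiley et al. (2019, Section 3.3). They showed numerically that perturbing the normalization coefficients can make activations grow exponentially, whereas exact normalization keeps a batch bounded. Doan et al. (2026) report that BN increases memorization in trained models. We know of no earlier proof of an exponential generalization gap caused by the statistics, or of a critical depth for this gap.

### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max(t,0)$. The $m\times m$ centering matrix is $\Pi=I-\frac1m\mathbf 1\mathbf 1^\top$. The positive constants $c,C$, and those in $O(\cdot)$, are absolute unless a subscript shows a dependence. We set
$$
\beta=\frac1{\pi-1},\qquad \lambda=1+\beta=\frac{\pi}{\pi-1},\qquad
\omega=\sqrt{\frac{3\pi-4}{m}},\qquad K_*=\frac{\pi}{\beta\omega}.
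$$
For standard Gaussians $g,g'$ with correlation $t$, the formula of Cho and Saul (2009) reads
$$
2\,\mathbb E[g_+g'_+]=J(t):=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}=\frac1\pi+\frac t2+O(t^2). \tag{1}
$$
We abbreviate $J_m=J(-1/(m-1))$.

## 3 Batch normalization with estimated statistics

### 3.1 The network

**Definition 1 (Calibrated random DNN).** Let $D=\{x_1,\dots,x_m\}\subset\mathbb R^d$. Put $h_0(x)=x$ and
$$
h_k(x)=\big(\mathsf{BN}_k(W_kh_{k-1}(x))\big)_+\in\mathbb R^n .
$$
The entries of $W_k$ are $N(0,s_k^2)$, and all weights are independent of each other and of $D$. The map $\mathsf{BN}_k$ subtracts from each coordinate its mean over $D$ and divides by its standard deviation over $D$. These statistics are computed layer by layer and then frozen.

As in Than (2025), there are no biases and no scale or shift parameters, and we use the $\ell_1$ loss. We take the target to be zero and average over outputs:
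$$
f(h,x)=\frac1n\|h(x)\|_1,\qquad F(D,h)=\frac1m\sum_{i=1}^m f(h,x_i),\qquad F(P,h)=\mathbb E_{x\sim P}f(h,x).
$$
Any target with entries in $[-1,1]$ would change these quantities by at most one.

Definition 1 has smoothing constant $\epsilon=0$, so the network does not depend on the scales $s_k$. By increasing them, we can make every input variance as large as we like.

For $\epsilon>0$, multiplying the weights by $s$ is equivalent to replacing $\epsilon$ by $\epsilon/s^2$. The network thus converges to that of Definition 1 as the variances grow. By continuity and Fatou's lemma, our finite-depth results carry over to any fixed $\epsilon>0$ once $s$ is large, with arbitrarily small changes in constants and probabilities.

We compare against the following baseline.

**Lemma 2.** *Let $D$ be i.i.d. from an atomless distribution $P$ with $\mathbb E\|x\|^2\le d$. The network of Definition 1 satisfies $F(D,h_K)\le1/2$. Moreover,*
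$$
\mathbb E\,|F(P,h_K)-F(D,h_K)|\le m^{-1/2}
$$
*at every depth for each of these variants: BN with the true statistics, layer or group normalization, and no normalization with He initialization.*

### 3.2 The effect of one layer

Fix a test input $x$ and a layer $k\ge0$. Let $\bar h$ be the mean of $h_k$ over $D$, and put
$$
\xi_i=h_k(x_i)-\bar h\quad(1\le i\le m),\qquad \xi_0=h_k(x)-\bar h .
$$
A neuron of the next layer, with weight vector $w\sim N(0,I)$, computes
$$
Y_i=\langle w,\xi_i\rangle,\quad S^2=\frac1m\sum_{j=1}^mY_j^2,\quad Z_i=\frac{Y_i}{S},\quad
\mu=\frac1m\sum_{j=1}^m(Z_j)_+,\quad a_i=(Z_i)_+-\mu \tag{2}
$$
for $0\le i\le m$. The coordinates of the next vectors $\xi_0,\dots,\xi_m$ are $n$ independent copies of $(a_0,\dots,a_m)$.

A common rescaling of the $\xi_i$ has no effect. We rescale so that the training Gram matrix $\Sigma=(\langle\xi_i,\xi_j\rangle)_{i,j\ge1}$ has trace $m-1$. The *state* of the layer consists of
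$$
\Delta=\Sigma-\Pi,\qquad \gamma=\Big(\frac{\langle\xi_0,\xi_i\rangle}{\|\xi_0\|}\Big)_{i\ge1},\qquad r^2=\frac{m}{m-3}\|\xi_0\|^2 .
$$
The training representations are equidistant exactly when $\Delta=0$. The number $r$ measures the size of the test representation. Primes denote the next state.

**Lemma 3.** *Put $\zeta^2=\|\Delta\|_F^2+2\|\gamma\|^2$. Suppose $m\ge C$, $r\ge1$, $\zeta\le c$ and $0<\tau\le c$. With probability at least $1-Cm^2/(n\tau^2)$ over $W_{k+1}$,*
$$
\|\Delta'\|_F\le\tfrac{m}{m+1}\|\Delta\|_F+C(\|\Delta\|_F^2+\tau), \tag{3}
$$
$$
\|\gamma'\|\le\tfrac34\|\gamma\|+C(\|\Delta\|_F+\zeta^2+\tau), \tag{4}
$$
$$
r'^2=\Big(1+\frac{6-\lambda}{2m}\Big)\big(r^2+\beta(r-1)^2\big)+\frac{\lambda-2\beta}{2m}+O\big(r^2(m^{-2}+\zeta^2+\tau)\big). \tag{5}
$$
*On the same event, both $f(h_{k+1},x)/r$ and $F(D,h_{k+1})$ equal $(2\pi)^{-1/2}+O(m^{-1}+\zeta^2+\tau)$.*

Equation (5) explains what follows. For $m=\infty$, the map $r^2\mapsto r^2+\beta(r-1)^2$ is tangent to the identity at $r=1$. A finite sample lifts it there by $(3-\beta)/m=\beta\omega^2$, which removes the fixed point. Meanwhile (3) holds the training points in place. The test point drifts through a narrow bottleneck and then escapes. Passage through such a bottleneck is classical in dynamics (Pomeau and Manneville, 1980).

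## 4 Memorization by untrained DNNs

### 4.1 The critical depth

**Theorem 4 (Sharp threshold).** *Let $D$ and $x$ be drawn independently from $P=N(0,I_d)$. Let $0<p<1$, $T\ge1$, and*
$$
m\ge C,\qquad d\ge Cm^4/p,\qquad n\ge CTm^6/p .
$$
*With probability at least $1-p$ over the weights, $D$ and $x$, the following hold for all $1\le K\le T$.*

1. *If $K\le(1-\eta)K_*$ for some $\eta\in(0,1)$, then*
$$
f(h_K,x)-F(D,h_K)=\sqrt{\frac{3\pi-4}{2\pi m}}\;\tan\Big(\frac{\pi K}{2K_*}\Big)+O_\eta(1/m).
$$
2. *If $K\ge K_*$, then*
$$
\log f(h_K,x)=\frac{K-K_*}{2}\log\lambda+O(\log m+K/m).
$$

The explosion affects almost every test point, so clipping the loss does not restore generalization.

**Corollary 5 (Bounded loss).** *In Theorem 4, let $B\ge1$ and $K_*+C\log(mB)\le K\le T$. With probability at least $1-\sqrt p$ over the weights and $D$, the loss $\min(1,f/B)$ has training average at most $1/(2B)$ and population average at least $1-\sqrt p$.*

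**Remark 6.** The statistics have errors of order $m^{-1/2}$, and perturbations grow exponentially with depth. One might therefore expect the typical loss to explode at depth of order $\log m$. Part 1 shows that the gap stays $O(m^{-1/2})$ up to any fixed fraction of $K_*$ below one.

### 4.2 Which inputs stay bounded?

At infinite width, averages over neurons in (2) become expectations. At each fixed depth this is the limit as $n\to\infty$, by the law of large numbers. Let $Q_K(x)$ be the resulting value of $\|h_K(x)\|^2/n$.

**Theorem 7 (Exact memorization).** *Let $m\ge C$, and suppose the input sample satisfies $\|\Delta\|_F\le c/m$. Then, for every $x\in\mathbb R^d$,*
$$
x\in D\ \Longrightarrow\ \lim_{K\to\infty}Q_K(x)=\frac12,
\qquad\qquad
x\notin D\ \Longrightarrow\ \liminf_{K\to\infty}Q_K(x)^{1/K}\ge\frac{\pi}{\pi-1}.
$$

The assumption holds for every orthonormal sample. It also holds with high probability for Gaussian samples with $d\gg m^4$. Although the weights carry no information about $D$, the activations determine membership in $D$ exactly.

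## 5 Consequences for generalization

### 5.1 Exponentially many samples are necessary

Theorem 4 concerns typical test points, for which the critical sample size is of order $K^2$. The expected loss also depends on rare points. The next result treats much larger samples, and it allows the width to be far smaller than $m$.

Let $\bar x$ be the sample mean and $\sigma_D^2=\frac1m\sum_i\|x_i-\bar x\|^2$. Call $D$ *$\delta$-regular* if
$$
\big|\langle x_i-\bar x,x_j-\bar x\rangle/\sigma_D^2-\mathbf 1_{i=j}\big|\le\delta\quad\text{for all }i,j .
$$

**Lemma 8.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose*
$$
K\ge C_0,\qquad C_0K^2\le m\le e^K,\qquad C_0K^5\le n\le e^K,\qquad C_0/K\le\eta\le1 .
$$
*If $D$ is $(c_0/K)$-regular and $\|x-\bar x\|\ge(1+\eta)\sigma_D$, then with probability at least $1-e^{-K}$ over the weights,*
$$
f(h_K,x)\ge\lambda^{(K-C_0/\eta)/2}.
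$$

Thus a relative excess of order $1/K$ in the input norm is enough to cause an explosion.

**Theorem 9 (Sample complexity).** *Let $K\ge C$, $CK^5\le n\le e^K$ and $m\ge CK^2$. Each statement below holds with probability at least $0.9$ over the weights and an i.i.d. sample $D$.*

1. *There is a dimension $d=\Theta(K^3)$, independent of $m$, such that for $P=N(0,I_d)$ and $m\le e^{cK}$,*
$$
F(P,h_K)-F(D,h_K)\ge1.1^K .
$$
2. *For $d\ge CK^3$ and $m\le e^K$, there is a distribution $P$ on the unit ball, depending only on $d$ and $m$, such that*
$$
F(P,h_K)-F(D,h_K)\ge\frac cm\Big(\frac{\pi}{\pi-1}\Big)^{K/2}-\frac12 .
$$

### 5.2 Consequences for bounds on normalized DNNs

**Remark 10.** These results limit any strengthening of the bound in Section 5.2.2 of Than (2025).

- *Depth:* A distribution-free bound covering Definition 1 must grow exponentially with $K$. Part 2 of Theorem 9 forces a sample size of order at least $1.21^K$.
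- *Variances:* The factor $\prod_k\sigma_k^{-1}$ can be made arbitrarily small without changing our networks. This does not contradict the upper bound, because the weight norms grow by the reciprocal factor. It shows that the factor alone measures no gain.
- *True and estimated statistics:* For the same weights and data, true statistics give a gap of $O(m^{-1/2})$, while estimated statistics give a gap of at least $1.1^K$.
- *Choice of normalizer:* Layer and group normalization store no sample statistics. By Lemma 2, they are immune to this form of overfitting.

## 6 Conclusion

The statistics of batch normalization can make a deep network overfit with no training at all. For random ReLU networks we located the depth at which a typical test point explodes, identified the inputs that stay bounded, and proved an exponential lower bound on the sample size.

The analysis has limitations. It concerns untrained feedforward networks and nearly equidistant samples. It uses full-sample statistics and does not cover running averages over mini-batches. The polynomial requirements on width and dimension are not optimized. Theorem 4 is two-sided, but we do not prove an upper bound matching Theorem 9.

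## Appendix A. Properties of one layer

### Proof of Lemma 2

A variable $z$ with mean zero and variance one has $\mathbb Ez_+=\frac12\mathbb E|z|\le\frac12$. Applied over $D$, this bounds the training loss.

In each variant, $h_K$ is independent of $D$. The mean squared gap is therefore at most
$$
\frac1m\mathbb Ef(h_K,x)^2\le\frac1{mn}\mathbb E\|h_K(x)\|^2 .
$$
With true BN statistics, each normalized coordinate has second moment one. With layer or group normalization, $\|h_K(x)\|^2\le n$. With He initialization, meaning weight variance $2/\text{fan-in}$, we have $\mathbb E\|h_K(x)\|^2/n=\mathbb E\|x\|^2/d\le1$. ∎

### Proof of Lemma 3

Write $\nu=m-1$, $q=\|\xi_0\|^2$ and $Y_0=\sqrt q\,g$. Let $Y,Z,a$ be the vectors with indices $1,\dots,m$. The assumption $r\ge1$ gives $q\ge1/2$.

In this proof, $\mathbb E_0$ refers to the reference state $\Delta=0$, $\gamma=0$, and $\mathbb E$ refers to the actual state.

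*Step 1: the reference state.* Here $Y\sim N(0,\Pi)$. The variables $g$, $\chi=\|Y\|$ and $Z$ are independent. The vector $Z$ is uniform on the sphere of radius $\sqrt m$ in $\mathbf 1^\perp$, and $Z_0=\sqrt{mq}\,g/\chi$.

From $Y=\chi Z/\sqrt m$ and (1), we get $\mathbb E_0(Z_i)_+^2=1/2$ and $\mathbb E_0(Z_i)_+(Z_j)_+=J_m/2$ for distinct $i,j\ge1$. Hence
$$
\mathbb E_0\,aa^\top=\kappa\Pi,\qquad \kappa=\frac{1-J_m}2,\qquad \mathbb E_0\mu^2=\frac{1+\nu J_m}{2m}.
$$
The identities $\mathbb E_0\chi^{-2}=1/(m-3)$ and $\mathbb E_0\chi^{-1}=\mathbb E_0\chi/(m-2)$ give $\mathbb E_0Z_0^2=r^2$ and the first formula below:
$$
\mathbb E_0(Z_0)_+=\frac{r\sqrt{m-3}\;\mathbb E_0\chi}{\sqrt{2\pi}\,(m-2)},\qquad
\mathbb E_0\mu=\frac{\sqrt\nu}{\sqrt{2\pi}\;\mathbb E_0\chi}. \tag{6}
$$
The second follows from $\mathbb E_0(Y_i)_+=\sqrt{\nu/(2\pi m)}$. Since $Z_0$ and $\mu$ are independent,
$$
R(r):=\frac m{m-3}\,\frac{\mathbb E_0a_0^2}{\kappa}
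=\lambda_m\Big[r^2-\frac2\pi\frac{\sqrt{(m-1)(m-3)}}{m-2}\,r+\frac{1+\nu J_m}{m}\Big], \tag{7}
$$
where $\lambda_m=m/((m-3)(1-J_m))$.

By (1), $J_m=\frac1\pi-\frac1{2m}+O(m^{-2})$. So
$$
\lambda_m=\lambda\Big(1+\frac{6-\lambda}{2m}+O(m^{-2})\Big), \tag{8}
$$
and the bracket in (7) equals
$$
\lambda^{-1}\big(r^2+\beta(r-1)^2\big)+\frac1m\Big(\frac12-\frac1\pi\Big)+O(r/m^2).
$$
Thus $R(r)$ is the main term of (5), up to $O(r^2/m^2)$.

*Step 2: change of measure.* On $\mathbb R\oplus\mathbf 1^\perp$, the actual covariance of $(g,Y)$ is $I+E$, where
$$
E=\begin{pmatrix}0&\gamma^\top\\ \gamma&\Delta\end{pmatrix},\qquad \operatorname{tr}E=0,\qquad\|E\|_F=\zeta .
$$
Let $L$ be the density of the actual law with respect to the reference law. A Gaussian integral gives
$$
\mathbb E_0L^2=\det(I-E^2)^{-1/2}=1+\tfrac12\zeta^2+O(\zeta^4).
$$
The projection of $L$ onto polynomials of degree at most two is $1+\Lambda$, where
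$$
\Lambda=\tfrac12Y^\top\Delta Y+g\langle\gamma,Y\rangle,\qquad \mathbb E_0\Lambda^2=\tfrac12\zeta^2 .
$$
By Pythagoras, $L-1-\Lambda$ has $L^2$ norm $O(\zeta^2)$. For every square-integrable $G$, it follows that
$$
\mathbb EG=\mathbb E_0G+\mathbb E_0[G\Lambda]+O\big(\zeta^2\sqrt{\operatorname{Var}_0G}\big). \tag{9}
$$
If $G$ depends only on $Y$, we may take $\gamma=0$ here.

*Step 3: the training block.* Let $G=a^\top Aa$, with $A$ symmetric and $\|A\|_F=1$. The map $Z\mapsto a=\Pi Z_+$ is 1-Lipschitz. The Poincaré inequality on the sphere gives
$$
\operatorname{Var}_0G\le\frac{4m}{m-2}\,\mathbb E_0\|Aa\|^2=O(1).
$$
For the linear term, separate radius and direction and use $\mathbb E_0\chi^4=(m+1)\mathbb E_0\chi^2$:
$$
\mathbb E_0[aa^\top\Lambda]=\frac m{m+1}\,\Pi\,\mathbb E_0[Y_+Y_+^\top\Lambda]\,\Pi .
$$
The last expectation is the derivative, at $\Sigma=\Pi$ in direction $\Delta$, of the matrix with entries
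$$
\tfrac12\sqrt{\Sigma_{ii}\Sigma_{jj}}\;J\big(\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}}\big).
$$
Put $\phi=J'(-1/\nu)\in[0,\frac12]$ and $\psi=J_m+\phi/\nu=\sqrt{1-\nu^{-2}}/\pi$. The derivative has diagonal entries $\frac12\Delta_{ii}$ and off-diagonal entries $\frac12\phi\Delta_{ij}+\frac14\psi(\Delta_{ii}+\Delta_{jj})$. After conjugation by $\Pi$, it equals
$$
\tfrac12\Pi\big[\phi\Delta+(1-\phi-\psi)\operatorname{diag}\Delta\big]\Pi .
$$
This matrix is traceless. Its Frobenius norm is at most $\frac12(1-\psi)\|\Delta\|_F\le\kappa\|\Delta\|_F$. Therefore, in Frobenius norm,
$$
\mathbb E\,aa^\top=\kappa(\Pi+\widetilde\Delta)+O(\|\Delta\|_F^2),\qquad
\operatorname{tr}\widetilde\Delta=0,\qquad \|\widetilde\Delta\|_F\le\tfrac m{m+1}\|\Delta\|_F. \tag{10}
$$

*Step 4: the test point.* Let $G=a_0\langle v,a\rangle/\sqrt q$, for a unit vector $v\perp\mathbf 1$. Permutation symmetry gives $\mathbb E_0G=0$. Conditioning on $Z$ gives $\mathbb E_0G^2=O(1)$. Also,
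$$
\mathbb E_0[G\,g\langle\gamma,Y\rangle]=\tfrac12\mathbb E_0[\langle v,Z_+\rangle\langle\gamma,Z\rangle]=\frac m{4\nu}\langle v,\gamma\rangle .
$$
By (9),
$$
\frac{\mathbb E[a_0a]}{\sqrt q}=\frac m{4\nu}\gamma+O(\|\Delta\|_F+\zeta^2). \tag{11}
$$

The variables $a_0^2/q$, $(Z_0)_+/\sqrt q$ and $\mu$ are invariant under permutations of the training indices. The average of $\Lambda$ over these permutations is zero, because $\Delta\mathbf 1=0$, $\operatorname{tr}\Delta=0$ and $\gamma\perp\mathbf 1$. So their expectations differ from the reference values by $O(\zeta^2)$.

*Step 5: finite width.* The next state and the two losses are determined by the average of $n$ independent copies of
$$
\big(aa^\top,\ a_0a/\sqrt q,\ a_0^2/q,\ (Z_0)_+/\sqrt q,\ \mu\big).
$$
This vector has second moment $O(m^2)$. Indeed, $\|a\|^2\le m$ and $0\le\mu\le\frac12$, while $\mathbb EZ_0^4\le(\mathbb E_0L^2\,\mathbb E_0Z_0^8)^{1/2}=O(q^2)$. By Chebyshev's inequality, the average is within $\tau$ of its mean with the stated probability.

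To obtain the next state we divide by $\kappa'$, the trace of the training block divided by $\nu$. By (10),
$$
\kappa'=\kappa+O\big((\|\Delta\|_F^2+\tau)/\sqrt m\big).
$$
Now (10) gives (3), and (7) with Step 4 gives (5). In particular, $q'/q\ge1-O(\zeta^2+\tau)$. Since $m/(4\nu\kappa)\to\lambda/2<3/4$, equation (11) gives (4). The claims about the losses follow from (6) and $\mathbb E_0\chi=\sqrt m\,(1+O(1/m))$. ∎

## Appendix B. The critical depth

### Proof of Theorem 4

*Step 1: an invariant region.* Choose a large constant $A$, and then a small constant $c_1$ depending on $A$. Put $\tau=c_1/m^2$. We claim that the event of Lemma 3 preserves the conditions
$$
\|\Delta\|_F\le Am\tau,\qquad\|\gamma\|\le A^2m\tau,\qquad r\ge1. \tag{12}
$$
Under (12), the right side of (3) is at most
$$
Am\tau-\tfrac12A\tau+C(A^2c_1+1)\tau\le Am\tau .
$$
The right side of (4) is at most
$$
\tfrac34A^2m\tau+C(Am+3A^4c_1+1)\tau\le A^2m\tau .
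$$
The error in (5) is $O(r^2/m^2)$, so $r'\ge r$ for large $m$. This proves the claim.

At the input, the $d$ coordinates of $(x-\bar x,x_1-\bar x,\dots,x_m-\bar x)$ are independent copies of $(\sqrt{1+1/m}\,g,Y)$ under the reference law. Their Gram matrix, divided by $d$, has mean squared Frobenius error $O(m^2/d)$.

For $d\ge Cm^4/p$, Chebyshev's inequality shows that, with probability at least $1-p/2$, the input state satisfies (12) and
$$
r_0^2=\frac{m+1}{m-3}\big(1+O(c_1/m)\big).
$$
For $n\ge CTm^6/p$, Lemma 3 then holds at all $T$ layers except with probability $p/2$. We work on these events.

*Step 2: the bottleneck.* Put $u_k=r_k-1\ge0$. While $u_k\le1$, equation (5) gives
$$
r_{k+1}^2-r_k^2=\beta(u_k^2+\omega^2)+O(u_k/m+m^{-2}),
$$
and hence
$$
u_{k+1}-u_k=\tfrac\beta2(u_k^2+\omega^2)\big(1+O(u_k+1/m)\big). \tag{13}
$$
On $[u_k,u_{k+1}]$, we have $v^2+\omega^2=(u_k^2+\omega^2)(1+O(u_k+1/m))$. So $\Theta_k=\arctan(u_k/\omega)$ satisfies
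$$
\Theta_{k+1}-\Theta_k=\int_{u_k}^{u_{k+1}}\frac{\omega\,dv}{v^2+\omega^2}=\frac{\pi}{2K_*}\big(1+O(u_k+1/m)\big). \tag{14}
$$

Fix a small constant $u_*$ such that the last factors in (13) and (14) lie in $[\frac12,2]$ whenever $u_k\le u_*$. Let $N$ be the first index with $u_N>u_*$. Since $\Theta_k<\pi/2$, we have $N=O(\sqrt m)$. For $k\le N$, equation (13) implies
$$
\sum_{j<k}u_j\le C\int_0^{u_k}\frac{v\,dv}{v^2+\omega^2}\le C\log(1+u_k^2/\omega^2).
$$
Sum (14) and use $\Theta_0=O(\omega)$ to obtain
$$
\frac{2K_*}{\pi}\Theta_k=k+O\big(1+\log(1+u_k^2/\omega^2)\big),\qquad k\le N. \tag{15}
$$
The error is $O(\log m)$. As $\Theta_N=\pi/2-O(\omega)$, we conclude that $N=K_*+O(\log m)$.

Suppose $k\le(1-\eta)K_*$. We may assume $m$ is large in terms of $\eta$, since bounded $m$ is absorbed by $O_\eta$. Then $k<N$, and (15) gives $\Theta_k\le(1-\eta/2)\pi/2$. Hence $u_k=O_\eta(\omega)$, and the error in (15) is in fact $O_\eta(1)$. Therefore
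$$
u_k=\omega\tan\Big(\frac{\pi k}{2K_*}\Big)+O_\eta(1/m).
$$
By Lemma 3, the gap at depth $K$ is $u_{K-1}/\sqrt{2\pi}+O(1/m)$. Replacing $K-1$ by $K$ costs $O_\eta(1/m)$. This proves part 1.

*Step 3: the escape.* For $k\ge N$, equation (5) gives
$$
r_{k+1}^2/r_k^2=1+\beta(1-1/r_k)^2+O(1/m).
$$
The ratio is at least $1+c$, so the sum of $1/r_k$ over these layers is $O(1)$. It also equals $\lambda+O(1/r_k+1/m)$. Hence
$$
\log r_k=\frac{k-N}2\log\lambda+O(1+k/m).
$$
For $K_*-1\le k<N$, both $\log r_k$ and $k-K_*$ are $O(\log m)$. Since $\log f(h_K,x)=\log r_{K-1}+O(1)$, part 2 follows. ∎

### Proof of Corollary 5

Lemma 2 bounds the training average. Part 2 of Theorem 4 gives $f(h_K,x)\ge B$ except with joint probability $p$. Apply Markov's inequality to the conditional failure probability given the weights and $D$. ∎

## Appendix C. Exact memorization

### Proof of Theorem 7

The proof of (3) does not involve the test point. At infinite width it holds with $\tau=0$, so $\|\Delta_0\|_F\le c/m$ implies $\Delta_k\to0$. By (9), as $k\to\infty$,
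$$
\kappa'\to\kappa,\qquad \mathbb E\|Y\|^{-2}\to\frac1{m-3},\qquad \mathbb E\,ZZ^\top\to\frac m{m-1}\Pi. \tag{16}
$$
In particular, $Q_{k+1}(x_i)=\frac12\mathbb EZ_i^2\to\frac12$.

Now let $x\notin D$. Let $b_k$ be the distance from $\xi_0$ to the span of $\xi_1,\dots,\xi_m$ at layer $k$.

*Step 1: $b_1>0$.* Otherwise, in the first layer, $a_0$ is almost surely a fixed linear combination of $a_1,\dots,a_m$. Multiplying by $S$ and using continuity, we get
$$
\langle w,\xi_0\rangle_+=\sum_{i=1}^mt_i\langle w,\xi_i\rangle_+\quad\text{for all }w,\qquad\text{with }\sum_it_i=1 .
$$
The kernel of $\Sigma$ is spanned by $\mathbf 1$, so the training vectors are nonzero and pairwise nonparallel. The right side therefore has a kink along $\xi_i^\perp$ whenever $t_i\ne0$. The left side has a kink along at most one hyperplane. So exactly one $t_i$ is nonzero, and it equals one. This forces $\xi_0=\xi_i$, contradicting $x\notin D$.

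*Step 2: $b_k\to\infty$.* Write $Y_0=\langle v,Y\rangle+b_kg$, where $v\perp\mathbf 1$ and $g$ is a standard Gaussian independent of $Y$. Every linear combination of $a_1,\dots,a_m$ is a function of $Y$. Hence
$$
\kappa'\,b_{k+1}^2\ge\mathbb E\operatorname{Var}(a_0\mid Y).
$$
Let $H(t)=\mathbb E(t+g)_+$. As a convolution of log-concave functions, $H$ is log-concave. So $H(t)H(-t)\le H(0)^2=1/(2\pi)$. Since $H(t)-H(-t)=t$,
$$
\operatorname{Var}(t+g)_++\operatorname{Var}(-t+g)_+=1-2H(t)H(-t)\ge1/\lambda .
$$
Pairing $Y$ with $-Y$ now gives
$$
b_{k+1}^2\ge\frac{m\,\mathbb E\|Y\|^{-2}}{2\lambda\kappa'}\;b_k^2 .
$$
The factor is positive at every layer. By (16) and (8), it tends to $\lambda_m/\lambda>1$. Thus $b_k\to\infty$.

*Step 3: the rate.* Put $q_k=\|\xi_0\|^2=v^\top\Sigma v+b_k^2$, so that $q_k\to\infty$. By (16),
$$
2Q_{k+1}(x)=\mathbb E\langle v,Z\rangle^2+mb_k^2\,\mathbb E\|Y\|^{-2}\ge(1-o(1))\frac m{m-1}\,q_k .
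$$
Since $0\le\mu\le\frac12$, we also have $\sqrt{\kappa'q_{k+1}}\ge\sqrt{Q_{k+1}(x)}-\frac12$. It follows that
$$
\liminf_k\frac{q_{k+1}}{q_k}\ge\frac{m}{(m-1)(1-J_m)}\ge\lambda .
$$
The last inequality uses $J_m\ge\frac1\pi-\frac1{2(m-1)}$, which holds because $J$ is convex. The last two displays prove the theorem. ∎

## Appendix D. Exponential sample complexity

### Proof of Lemma 8

Put $\delta=c_0/K$, so that $1/m\le\delta^2$ when $C_0$ is large. In this proof we rescale each layer so that $\operatorname{tr}\Sigma=m$. Define
$$
\alpha=\max_i|\Sigma_{ii}-1|,\qquad\theta=\max_{i\ne j}|\Sigma_{ij}|,\qquad\rho=\|\xi_0\| .
$$
We first analyze one layer assuming $\alpha,\theta\le2\delta$ and $\rho\ge1$. The implied constants do not depend on $c_0$ or $C_0$.

*Step 1: the denominator.* We have $S^2=w^\top Mw$, where $M=\frac1m\sum_{i\ge1}\xi_i\xi_i^\top$ has trace one. Moreover,
$$
\|M\|_F=\frac{\|\Sigma\|_F}m=O(\delta),\qquad
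\|M\|\le\theta+\frac2m,\qquad
\xi_i^\top M\xi_j=\frac{(\Sigma^2)_{ij}}m=O(\delta^2)\quad(i,j\ge1). \tag{17}
$$
Thus $S^2-1$ has $L^4$ norm $O(\delta)$. Lemma 1 of Laurent and Massart (2000) gives
$$
\Pr\big(S^2\le1-2\|M\|_F\sqrt t\,\big)\le e^{-t},
$$
so $\Pr(S^2<\frac12)\le e^{-c/\delta^2}$. Except with probability $ne^{-c/\delta^2}$, we may therefore replace $S^2$ by $\widetilde S^2=\max(S^2,\frac12)$ in every neuron.

Let $\Pi_U$ be an orthogonal projection, and let $G$ be a function of $\Pi_Uw$ with $\mathbb EG^2=O(1)$. The conditional expectation of $S^2-1$ given $\Pi_Uw$ has $L^2$ norm $\sqrt2\,\|\Pi_UM\Pi_U\|_F$. Since $\widetilde S^{-2}=1-(S^2-1)+O((S^2-1)^2)$, we get
$$
\mathbb E[G/\widetilde S^2]=\mathbb EG+O\big(\|\Pi_UM\Pi_U\|_F+\delta^2\big). \tag{18}
$$

*Step 2: concentration.* Put $V=\frac1m\sum_{i\ge1}(Y_i)_+$. The variables
$$
\frac{(Y_i)_+(Y_j)_+}{\widetilde S^2}\quad(i,j\ge1),\qquad
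\frac{((Y_0)_+-V)^2}{\rho^2\widetilde S^2},\qquad
\frac{(Y_0)_+}{\rho\widetilde S}
$$
have subexponential norms $O(1)$. By Bernstein's inequality, their averages over the $n$ neurons are all within $\delta^2$ of their means, except with probability $Cm^2e^{-cn\delta^4}$.

Over $K$ layers, the failure probabilities in Steps 1 and 2 total at most $e^{-K}$ when $C_0$ is large in terms of $c_0$.

*Step 3: the training points.* Let $\ell_i=\|\xi_i\|=1+O(\delta)$. Apply (18) to the span of $\xi_i,\xi_j$, and use (17) and (1). Entrywise,
$$
2\,\mathbb E\big[Y_+Y_+^\top/\widetilde S^2\big]=\tfrac1\pi\ell\ell^\top+\tfrac12\Sigma+\big(\tfrac12-\tfrac1\pi\big)\operatorname{diag}\Sigma+O(\delta^2).
$$
Conjugation by $\Pi$ makes the first term $O(\delta^2)$, fixes $\Sigma$, and changes $\operatorname{diag}\Sigma$ by $O(1/m)$ per entry. The mean diagonal entry of the result is $1/\lambda+O(\delta^2)$. After rescaling,
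$$
\Sigma'=\tfrac\lambda2\Sigma+\big(1-\tfrac\lambda2\big)\operatorname{diag}\Sigma+O(\delta^2).
$$
Consequently,
$$
\alpha'\le\alpha+C\delta^2,\qquad\theta'\le\tfrac34\theta+C\delta^2. \tag{19}
$$

*Step 4: the test point.* Since $\sum_{i\ge1}Y_i=0$, we have $V=\frac1{2m}\sum_{i\ge1}|Y_i|$. The $\ell_i^2$ average to one, so $\mathbb EV=(2\pi)^{-1/2}+O(\delta^2)$.

The absolute value has no linear Hermite component. For standard Gaussians $g,g'$ with correlation $t$, this gives
$$
|\operatorname{Cov}(G(g),|g'|)|\le t^2\big(\mathbb EG(g)^2\big)^{1/2}.
$$
It follows that $\operatorname{Var}V=O(\delta^2)$ and $\operatorname{Cov}((Y_0)_+,V)=O(\rho\|M\|)$.

Write $X=(Y_0)_+-\mathbb EV$ and $V_1=V-\mathbb EV$. By (18) and Hölder's inequality,
$$
\mathbb E\frac{X^2}{\widetilde S^2}=\mathbb EX^2+O\big(\rho^2(\theta+\delta^2)\big),\qquad
\mathbb E\frac{XV_1}{\widetilde S^2}=O\big(\rho(\theta+\delta^2)\big),\qquad
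\mathbb E\frac{V_1^2}{\widetilde S^2}=O(\delta^2).
$$
Also $2\,\mathbb EX^2=\lambda^{-1}(\rho^2+\beta(\rho-1)^2)+O(\rho\delta^2)$. With the rescaling from Step 3, we obtain
$$
\rho'^2=\big(\rho^2+\beta(\rho-1)^2\big)\big(1+O(\theta+\delta^2)\big). \tag{20}
$$
The loss at $x$ after this layer is $\rho\,((2\pi)^{-1/2}+O(\delta))\ge\rho/3$.

*Step 5: iteration.* Initially $\alpha_0,\theta_0\le\delta$. For small $c_0$, (19) keeps both below $2\delta$ for $K$ layers, and gives $\theta_k\le(3/4)^k\delta+C\delta^2$. By (20), as long as $\rho_k\ge1$,
$$
\log\rho_{k+1}\ge\log\rho_k+\tfrac12\log\big(1+\beta(1-1/\rho_k)^2\big)-\varepsilon_k,
\qquad\varepsilon_k=C\big((3/4)^k\delta+\delta^2\big).
$$
For large $C_0$, we have $\sum_{k<K}\varepsilon_k\le C\delta\le\eta/4$.

Set $y_k=\log\rho_k-\sum_{k\le j<K}\varepsilon_j$. Then $y_0\ge\eta/4$. By induction, $\rho_k\ge1$ and
$$
y_{k+1}\ge y_k+\tfrac12\log\big(1+\beta(1-e^{-y_k})^2\big).
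$$
While $y_k\le1$, the increment is at least $cy_k^2$. So $y_k$ exceeds one within $O(1/\eta)$ steps. After that, the increment is at least $c$, and also at least $\frac12\log\lambda-Ce^{-y_k}$. These last errors have bounded sum. Therefore
$$
\log\rho_{K-1}\ge y_{K-1}\ge\tfrac K2\log\lambda-O(1/\eta).
$$
Since $f(h_K,x)\ge\rho_{K-1}/3$, the lemma follows. ∎

### Proof of Theorem 9

Let $\delta=c_0/K$. Consider i.i.d. vectors that are standard Gaussian or uniform on the sphere of radius $\sqrt d$. By standard concentration, their Gram matrix divided by $d$ is entrywise within $\delta/20$ of the identity, except with probability $Cm^2e^{-cd\delta^2}$. On this event the sample is $\delta$-regular and $\sigma_D^2\le(1+\delta)d$.

Fix a regular sample, and let $A_\eta=\{x:\|x-\bar x\|\ge(1+\eta)\sigma_D\}$. Apply Fubini's theorem and Markov's inequality to Lemma 8. With probability at least $1-2e^{-K}$ over the weights, its conclusion holds on at least half of the $P$-mass of $A_\eta$. Then
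$$
F(P,h_K)\ge\tfrac12P(A_\eta)\,\lambda^{(K-C_0/\eta)/2}. \tag{21}
$$

*Part 1.* Take $\eta=4C_0/K$ and $d=\lceil c_2K^3\rceil$. A shifted ball has no more standard Gaussian mass than the centered ball of the same radius. For large $K$, therefore,
$$
P(A_\eta)\ge\Pr\big(\chi_d^2\ge(1+4\eta)d\big)\ge c\,e^{-Cd\eta^2}.
$$
The last bound follows from Stirling's formula applied to the chi-squared density. Choose $c_2$ so small that it is at least $e^{-K/100}$ for large $K$.

Since $d\delta^2\ge c_2c_0^2K$, the sample is regular with probability at least $0.99$ whenever $m\le e^{cK}$, for a small enough $c$. By (21),
$$
F(P,h_K)\ge\tfrac12e^{-K/100}\lambda^{3K/8}\ge1.1^K+\tfrac12,
$$
because $\frac38\log\lambda>0.14$ and $\log1.1<0.1$. Lemma 2 bounds the training loss by $1/2$.

*Part 2.* Let $P$ be uniform on the unit sphere with probability $1/(100m)$, and uniform on the sphere of radius $1/3$ otherwise. For $d\ge CK^3$, with probability at least $0.98$ the whole sample lies on the inner sphere and is regular.

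In that case $\|\bar x\|\le1/3$ and $\sigma_D\le1/3$, so the unit sphere lies in $A_1$. Equation (21) with $\eta=1$ gives $F(P,h_K)\ge c\lambda^{K/2}/m$. Lemma 2 completes the proof. ∎
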